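\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}[lemma]{Proposition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\spn}{span}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{A short proof of convergence for inexact power iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the convergence theorem of Lu and Wang for
  inexact power iteration, a framework that includes full configuration
  interaction quantum Monte Carlo (FCIQMC) and fast randomized iteration
  (FRI). The proof follows one scalar quantity and applies Markov's
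  inequality once. It keeps the original iteration count and complexity,
  and halves the failure probability. The original argument uses a second
  moment of the $1$-norm of the iterates, although only the first moment
  is assumed bounded, and we show that the printed statement is false for
  this reason. We therefore prove both corrected forms: with the printed
  constants under a second moment condition, and under the printed
  hypotheses with a complexity whose dependence on the failure
  probability is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Ground state calculations in quantum chemistry lead to eigenvalue problems
in which a single dense vector is already too large to store. Full
configuration interaction quantum Monte Carlo (FCIQMC) \cite{BTA} and fast
randomized iteration (FRI) \cite{LimWeare} deal with this by running the
power method with a sparse random approximation of each matrix-vector
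product. Lu and Wang \cite{LW} placed both methods in one framework and
gave a general convergence theorem for it \cite[Theorem~1]{LW}.
All references to \cite{LW} below concern its arXiv version.

Our purpose is to prove this theorem by a simpler argument.
Let $A\in\mathbb{R}^{N\times N}$ be symmetric, with eigenvalues
$\lambda_1>\lambda_2\geq\cdots\geq\lambda_N\geq0$ and orthonormal
eigenvectors $u_1,\dots,u_N$. Fix $v_0$ with $u_1^\top v_0\neq0$.
Inexact power iteration is the recursion
\begin{equation}\label{eq:iter}
  v_t=F_m(A,v_{t-1})=Av_{t-1}+\xi_t,
\end{equation}
where the random map $F_m$ approximates the product, $\xi_t$ is its error,
and $m$ measures its cost. The normalized variant starts from
$v_0/\norm{v_0}_2$ and rescales each new iterate to unit length. The
theorem gives explicit $T$ and $m_0$ such that, for $m\geq m_0$, the angle
between $u_1$ and $v_T$ has tangent at most $\varepsilon$ with probability
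at least $1-2\delta$.

The tangent is a ratio of two random quantities, and the proof in
\cite{LW} treats them separately. It expands $v_T$ in the errors, bounds
the trace and the norm of its covariance matrix, applies Chebyshev's
inequality to the denominator and Markov's inequality to the numerator,
and combines the two events. We avoid the ratio. The sine of the angle is
the distance from the fixed vector $u_1$ to the random line $\spn v_T$, so
it is at most the distance from $u_1$ to \emph{any} multiple of $v_T$. We
take a deterministic multiple, and Pythagoras' theorem then bounds the
mean square of that distance one step at a time.

The printed statement needs two corrections, without which it is false.
First, \cite{LW} assumes a growth bound on $\EE\norm{v_t}_1$, whereas
\cite[Lemma~1(c)]{LW}, stated without proof, relies on one for
$\EE\norm{v_t}_1^2$. We prove the theorem with the printed $T$ and $m_0$
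under a growth bound of the second kind (Theorem~\ref{thm:main}), and
under the printed hypotheses with $m_0/\delta$ in place of $m_0$
(Theorem~\ref{thm:first}). A factor of order $1/\delta$ is necessary there
(Proposition~\ref{prop:first}). Second, for large $\varepsilon$ the failure
probability can be of order $\delta\varepsilon^2$ rather than $\delta$
(Proposition~\ref{prop:eps}). This only concerns angles above $\pi/4$.

Perturbed power methods have been analyzed under various other hypotheses.
Hardt and Price \cite{HP} follow the tangent from step to step when the
noise obeys pathwise bounds, and Haj{\l}asz, Musco, Weare and Webber
\cite{HMWW} treat deterministic truncation. We know of no other proof of
the theorem of \cite{LW}, but the ingredients of ours are standard.
Orthogonality of the errors is already used in \cite{LW}, and a
bias--variance decomposition underlies the analysis of sparsified
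Richardson iteration by Weare and Webber \cite{WW}. The mean square
distance from an unnormalized iterate to a fixed multiple of $u_1$ is the
error measure for asynchronous power iteration in
\cite[Proposition~1]{GHK} and the work cited there. Martingale comparisons
of a random product with its mean appear in \cite{HNTW,KMS}. The stopping
argument for Theorem~\ref{thm:first} is the usual one behind Ville's
maximal inequality.

Section~\ref{sec:conv} contains the two theorems and their complete
proofs, which do not depend on the later sections.
Section~\ref{sec:alg} checks the second moment condition for FCIQMC and
FRI. Section~\ref{sec:ex} gives the examples that force the two
corrections.

\section{Convergence analysis of inexact power iteration}\label{sec:conv}

We write $\theta(u_1,v)=\arccos\bigl(\abs{u_1^\top v}/\norm{v}_2\bigr)$,
and set $\theta(u_1,0)=\pi/2$, so that a vanishing iterate counts as a
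failure. Matrix norms are the induced ones; in particular
$\norm{A}_1\geq\lambda_1=\norm{A}_2$. The following assumption is needed
only for the normalized variant.

\begin{assumption}[Homogeneity]\label{as:hom}
  $F_m(A,cv)=cF_m(A,v)$ for every $c\in\mathbb{R}$ and
  $v\in\mathbb{R}^N$.
\end{assumption}

Under this assumption, $v_T\neq0$ implies that no earlier iterate
vanishes, and by induction the normalized iterates are
$v_t/\norm{v_t}_2$. They make the same angles with $u_1$ as the $v_t$, so
it suffices to study \eqref{eq:iter}. Let $\FF_t=\sigma(v_1,\dots,v_t)$.

\begin{assumption}\label{as:err}
  There is a constant $C_e>0$ such that, for all $t\geq1$:
  \begin{itemize}
  \item[(a)] $\EE(\xi_t\mid\FF_{t-1})=0$;
  \item[(b)] $\EE(\norm{\xi_t}_2^2\mid\FF_{t-1})
      \leq (C_e/m)\norm{A}_1^2\norm{v_{t-1}}_1^2$.
  \end{itemize}
  In addition, one of the following growth conditions holds for all
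  $t\geq1$:
  \begin{itemize}
  \item[(c$_1$)] $\EE(\norm{v_t}_1\mid\FF_{t-1})
      \leq\norm{A}_1\norm{v_{t-1}}_1$;
  \item[(c$_2$)] $\EE(\norm{v_t}_1^2\mid\FF_{t-1})
      \leq(1+C_e/m)\norm{A}_1^2\norm{v_{t-1}}_1^2$.
  \end{itemize}
\end{assumption}

Conditions (a), (b) and (c$_1$) are those of \cite{LW}. Condition (c$_2$)
is the mean square form of (c$_1$), relaxed by the factor $1+C_e/m$ so
that it covers the algorithms of Section~\ref{sec:alg}.

Given $\varepsilon>0$ and $\delta\in(0,1)$, let $T$ be any positive
integer with
\begin{equation}\label{eq:T}
  \Bigl(\frac{\lambda_2}{\lambda_1}\Bigr)^{T}
  \leq\frac{\sqrt{\delta}\,\varepsilon\cos\theta(u_1,v_0)}{2\sqrt2},
\end{equation}
and put
\begin{equation}\label{eq:m}
  m_0=\frac{4C_e}{\delta\varepsilon^2\cos^2\theta(u_1,v_0)}\,
  \frac{\norm{v_0}_1^2}{\norm{v_0}_2^2}\,
  T\Bigl(\frac{\norm{A}_1}{\norm{A}_2}\Bigr)^{2T}.
\end{equation}
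These are the parameters of \cite{LW}. The time given there is the value
at which \eqref{eq:T} is an equality, to be rounded up if it is not an
integer.

\begin{theorem}\label{thm:main}
  Assume \textup{(a)}, \textup{(b)} and \textup{(c$_2$)}. For every
  $m\geq m_0$,
  \[
    \PP\bigl(\tan\theta(u_1,v_T)>\varepsilon\bigr)
    \leq\delta\max(1,\varepsilon^2).
  \]
  In particular, if $\varepsilon\leq1$, then
  $\tan\theta(u_1,v_T)\leq\varepsilon$ with probability at least
  $1-\delta$. Under Assumption~\ref{as:hom} the normalized iteration obeys
  the same bound.
\end{theorem}

\begin{proof}
  Divide $A$ by $\lambda_1$, and $v_t$ and $\xi_t$ by
  $\lambda_1^tu_1^\top v_0$. This preserves the hypotheses, the angles and
  $m_0$, so we may take $\lambda_1=u_1^\top v_0=1$. Then $\norm{A}_1\geq1$
  and $\norm{v_0}_1\geq1$, and \eqref{eq:T} and \eqref{eq:m} read
  \begin{equation}\label{eq:par}
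    \lambda_2^{2T}\norm{v_0}_2^2\leq\frac{\delta\varepsilon^2}{8},
    \qquad
    \frac{C_e}{m_0}\norm{A}_1^{2T}\norm{v_0}_1^2
    =\frac{\delta\varepsilon^2}{4T}.
  \end{equation}
  Set $D_t=\norm{A^{T-t}v_t-u_1}_2^2$ for $0\leq t\leq T$. Since
  $\sin\theta(u_1,v_T)$ is the distance from $u_1$ to $\spn v_T$,
  \begin{equation}\label{eq:ends}
    \sin^2\theta(u_1,v_T)\leq D_T,
    \qquad\text{while}\qquad
    D_0=\sum_{i\geq2}\lambda_i^{2T}(u_i^\top v_0)^2
    \leq\frac{\delta\varepsilon^2}{8}.
  \end{equation}
  At step $t$ the vector $A^{T-t}v_t$ changes by $A^{T-t}\xi_t$, which has
  conditional mean zero and length at most $\norm{\xi_t}_2$. Expanding the
  square gives
  \begin{equation}\label{eq:step}
    \EE(D_t\mid\FF_{t-1})\leq D_{t-1}+\EE(\norm{\xi_t}_2^2\mid\FF_{t-1}).
  \end{equation}
  The claim is trivial if $\delta\varepsilon^2>1$. Otherwise
  \eqref{eq:par} gives $C_e/m\leq1/(4T)$, so (b) and repeated use of
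  (c$_2$) yield
  \begin{equation}\label{eq:noise}
    \EE\norm{\xi_t}_2^2
    \leq\Bigl(1+\frac{C_e}{m}\Bigr)^{t-1}\frac{C_e}{m}
      \norm{A}_1^{2t}\norm{v_0}_1^2
    \leq e^{1/4}\,\frac{\delta\varepsilon^2}{4T},
    \qquad 1\leq t\leq T.
  \end{equation}
  Hence
  $\EE D_T\leq(\frac18+\frac14e^{1/4})\delta\varepsilon^2
  \leq\frac12\delta\varepsilon^2$, and by Markov's inequality
  \[
    \PP\bigl(\tan\theta(u_1,v_T)>\varepsilon\bigr)
    \leq\PP\Bigl(D_T>\frac{\varepsilon^2}{1+\varepsilon^2}\Bigr)
    \leq\frac{1+\varepsilon^2}{2}\,\delta
    \leq\delta\max(1,\varepsilon^2).\qedhere
  \]
\end{proof}

Nothing established by the original argument is lost. That argument rests
on (a) and on the estimate
\begin{equation}\label{eq:LW}
  \EE\norm{\xi_t}_2^2\leq\frac{C_e}{m}\norm{A}_1^{2t}\norm{v_0}_1^2
\end{equation}
asserted in \cite[Lemma~1(c)]{LW}. We used (b) and (c$_2$) only to derive
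the weaker estimate \eqref{eq:noise}. The proof above therefore applies to
every iteration satisfying (a) and \eqref{eq:LW}. As for the range of
$\varepsilon$, with the printed $T$ and $m=m_0$ the last estimate in the
original proof bounds the squared tangent by
$\frac38\varepsilon^2(1-\varepsilon/2)^{-2}$, provided $\varepsilon<2$.
This is at most $\varepsilon^2$ only for
$\varepsilon\leq2-\sqrt{3/2}\approx0.78$. Theorem~\ref{thm:main} gives
failure probability at most $2\delta$ for all $\varepsilon\leq\sqrt2$.

Under the hypotheses exactly as printed in \cite{LW}, the same proof works
if we stop when the $1$-norm becomes large.

\begin{theorem}\label{thm:first}
  Assume \textup{(a)}, \textup{(b)} and \textup{(c$_1$)}. For every
  $m\geq m_0/\delta$,
  \[
    \PP\bigl(\tan\theta(u_1,v_T)>\varepsilon\bigr)
    \leq2\delta\max(1,\varepsilon^2).
  \]
  Under Assumption~\ref{as:hom} the normalized iteration obeys the same
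  bound.
\end{theorem}

\begin{proof}
  Rescale as before; \eqref{eq:par}, \eqref{eq:ends} and \eqref{eq:step}
  did not use (c$_2$). By (c$_1$),
  $Z_t=\norm{v_t}_1/(\norm{A}_1^t\norm{v_0}_1)$ is a nonnegative
  supermartingale with $Z_0=1$. Let $\tau$ be the first $t<T$ with
  $Z_t>1/\delta$, and let $\tau=T$ if there is none. Optional stopping at
  this bounded time gives $\EE Z_\tau\leq1$, so $\PP(\tau<T)\leq\delta$.

  For $1\leq t\leq T$, the event $\{\tau\geq t\}$ belongs to $\FF_{t-1}$.
  On it $\delta Z_{t-1}\leq1$, so by (b) and \eqref{eq:par},
  \[
    \EE(\norm{\xi_t}_2^2\mid\FF_{t-1})
    \leq\frac{\delta\varepsilon^2}{4T}\,\delta Z_{t-1}^2
    \leq\frac{\delta\varepsilon^2}{4T}\,Z_{t-1}.
  \]
  Since $\EE Z_{t-1}\leq1$, applying \eqref{eq:step} on this event gives
  $\EE D_{t\wedge\tau}\leq\EE D_{(t-1)\wedge\tau}
  +\delta\varepsilon^2/(4T)$. Thus
  $\EE D_\tau\leq\frac38\delta\varepsilon^2$, and
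  \[
    \PP\bigl(\tan\theta(u_1,v_T)>\varepsilon\bigr)
    \leq\PP(\tau<T)
      +\PP\Bigl(D_\tau>\frac{\varepsilon^2}{1+\varepsilon^2}\Bigr)
    \leq\delta+\frac38(1+\varepsilon^2)\delta
    \leq2\delta\max(1,\varepsilon^2).\qedhere
  \]
\end{proof}

\section{Algorithms}\label{sec:alg}

Conditions (a), (b) and (c$_1$) are checked for FCIQMC and FRI in
\cite[Section~3]{LW}. Here we add (c$_2$), so that these methods fall under
Theorem~\ref{thm:main} and do not pay the factor $1/\delta$. In the next
lemma and its proof, all expectations and independence are conditional on
$\FF_{t-1}$.

\begin{lemma}\label{lem:sum}
  Assume \textup{(a)} and \textup{(b)} at step $t$. Suppose that
  $v_t=\sum_jX_j$ is a finite sum of independent bounded random vectors,
  each with at most one nonzero entry, and that
  $\sum_j\EE\norm{X_j}_1\leq\norm{A}_1\norm{v_{t-1}}_1$. Then
  \textup{(c$_2$)} holds at step $t$.
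\end{lemma}

\begin{proof}
  Let $S=\sum_j\norm{X_j}_1$. Since $\norm{X_j}_1=\norm{X_j}_2$ and
  $\EE\norm{X_j}_2\geq\norm{\EE X_j}_2$, independence gives
  \[
    \var S\leq\sum_j\bigl(\EE\norm{X_j}_2^2-\norm{\EE X_j}_2^2\bigr)
    =\EE\norm{v_t-\EE v_t}_2^2=\EE\norm{\xi_t}_2^2.
  \]
  Now use $\EE\norm{v_t}_1^2\leq\EE S^2=(\EE S)^2+\var S$ and (b).
\end{proof}

\subsection{Full configuration interaction quantum Monte Carlo}

As in the analysis of \cite{LW}, we take the shift to be zero. The vector
$v_{t-1}$ is a sum of $\norm{v_{t-1}}_1$ particles $\pm e_k$, where $e_k$
is a standard basis vector. Each particle produces two groups of children,
one at $k$ and one at a single random location other than $k$. All groups
are independent, and $v_t$ is their sum. The expected sizes of the two
groups add up to $\norm{Ae_k}_1\leq\norm{A}_1$. Thus Lemma~\ref{lem:sum}
gives (c$_2$) wherever (b) holds, which by \cite[Proposition~2]{LW} is the
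case as long as there are at least $m$ particles.

If $\norm{A}_1\geq1$, it is enough to \emph{start} with at least $m$
particles. Indeed, that proposition states that
$\EE(\norm{\xi_t}_2^2\mid\FF_{t-1})\leq C_e\norm{A}_1^2\norm{v_{t-1}}_1$,
with $C_e$ depending only on $A$. With (c$_1$) this gives
$\EE\norm{\xi_t}_2^2\leq C_e\norm{A}_1^{t+1}\norm{v_0}_1$, which implies
\eqref{eq:LW} when $\norm{v_0}_1\geq m$.

\subsection{Fast randomized iteration}

Here $v_t=\Phi_m(Av_{t-1})$ for an unbiased random compression $\Phi_m$,
and (b) holds with $C_e=1$. With independent Bernoulli sampling, the
entries of $\Phi_m(w)$ are independent and
$\EE\norm{\Phi_m(w)}_1=\norm{w}_1$, so Lemma~\ref{lem:sum} applies with
$X_j=v_t(j)e_j$. With systematic sampling,
$\norm{\Phi_m(w)}_1=\norm{w}_1$ almost surely, and (c$_2$) is immediate.

\section{Examples}\label{sec:ex}

We finally show that neither correction can be avoided. In both examples
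\[
  A=\operatorname{diag}(1,\mu,\dots,\mu),\qquad v_0=e_1+e_2,\qquad
  C_e=1,\qquad \mu^T=\frac{\sqrt{\delta}\,\varepsilon}{4}<1.
\]
Then $u_1=e_1$ and $\norm{A}_1=\norm{A}_2=1$, equality holds in
\eqref{eq:T}, and $m_0=16T/(\delta\varepsilon^2)$. The random variables in
the definition of $F_m$ are drawn independently at each step.

\subsection{First moment growth}

A rare error that is spread over many coordinates can be large in the
$1$-norm and small in the $2$-norm. After such an error, (b) permits a
large error at the next step.

\begin{prop}\label{prop:first}
  Let $0<\varepsilon\leq1$, $0<\delta\leq10^{-4}$, $T=2$ and
  $m_0\leq m\leq10^{-4}m_0/\delta$. For $N$ large enough, there is a map
  $F_m$ satisfying Assumption~\ref{as:hom}, \textup{(a)}, \textup{(b)} and
  \textup{(c$_1$)} for which
  $\PP\bigl(\tan\theta(u_1,v_T)>\varepsilon\bigr)\geq3\delta$.
\end{prop}

\begin{proof}
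  Here $\mu\leq1/2$ and $m_0=32/(\delta\varepsilon^2)$. Put
  $\gamma=(2m)^{-1/2}$; the range of $m$ gives
  $12.5\,\delta\varepsilon\leq\gamma\leq1/8$. Let $h$ be the positive
  multiple of $e_4+\dots+e_N$ with $\norm{h}_1=1/(12\delta)$, and take $N$
  so large that $\norm{h}_2\leq\gamma$. Let $\sigma$ be a uniform random
  sign and let $\chi\in\{0,1\}$ be independent of it, with
  $\PP(\chi=1)=3\delta$. The vector $\zeta=\sigma(\gamma e_3+\chi h)$
  satisfies
  \[
    \EE\zeta=0,\qquad \norm{\zeta}_2^2\leq2\gamma^2=\frac1m,\qquad
    \EE\norm{\zeta}_1=\gamma+\frac14\leq1-\mu.
  \]
  With $\ell(v)=\sum_{i\geq2}\abs{v(i)}$, define
  \[
    F_m(A,v)=Av+\sgn\bigl(v(1)\bigr)\,\ell(v)\,\zeta.
  \]
  This map is homogeneous. Since $\ell(v)\leq\norm{v}_1$ and
  $\norm{Av}_1=\abs{v(1)}+\mu\ell(v)$, the three properties of $\zeta$
  give (a), (b) and (c$_1$), respectively.

  We have $v_t(1)=1$ for all $t$, and
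  $v_1=e_1+\mu e_2+\sigma_1(\gamma e_3+\chi_1h)$. With probability
  $3\delta$ we have $\chi_1=1$. In that case $\ell(v_1)>\mu+1/(12\delta)$,
  so
  \[
    \tan\theta(u_1,v_2)\geq\abs{v_2(3)}
    =\gamma\,\abs{\mu\sigma_1+\ell(v_1)\sigma_2}
    >\frac{\gamma}{12\delta}>\varepsilon.\qedhere
  \]
\end{proof}

The case $m=m_0$ contradicts \cite[Theorem~1]{LW} as printed. The case
$m=10^{-4}m_0/\delta$ shows that the factor $1/\delta$ in
Theorem~\ref{thm:first} is optimal up to an absolute constant.

\subsection{Large tolerance}

As $\varepsilon$ grows, $m_0$ decreases, and the error can remove the
component along $u_1$ altogether.

\begin{prop}\label{prop:eps}
  Let $\delta\varepsilon^2<16$, $T=1$, $N=2$ and $m=m_0$. There is a map
  $F_m$ satisfying Assumption~\ref{as:hom}, \textup{(a)}, \textup{(b)},
  \textup{(c$_1$)} and \textup{(c$_2$)} for which $u_1^\top v_T=0$ with
  probability $\delta\varepsilon^2/32$.
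\end{prop}

\begin{proof}
  Here $m=16/(\delta\varepsilon^2)>1$. Let $\eta$ take each of the values
  $\pm1$ with probability $1/(2m)$, and let it be $0$ otherwise. The map
  $F_m(A,v)=Av+\eta\,v(1)e_1$ is homogeneous, and
  $\norm{F_m(A,v)}_1=\norm{Av}_1+\eta\abs{v(1)}$. All four conditions
  follow from $\EE\eta=0$ and $\EE\eta^2=1/m$. Finally,
  $u_1^\top v_1=1+\eta$ vanishes with probability
  $1/(2m)=\delta\varepsilon^2/32$.
\end{proof}

This probability exceeds $2\delta$ when $\varepsilon>8$. Hence the bound
$2\delta$ cannot hold for all $\varepsilon>0$, and the factor
$\max(1,\varepsilon^2)$ in Theorem~\ref{thm:main} has the correct order of
growth.

\end{document}
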